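\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Beta}{Beta}

\title{Memory-Query Tradeoffs for Linear Regression with Exact Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

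\begin{abstract}
We study the minimization of a $d$-dimensional least squares objective through an exact gradient oracle, and prove that limited memory makes this task polynomially slower. If the solution is a combination of $k$ eigenvectors of the Hessian, the conjugate gradient method finds it with $k+1$ queries while storing $O(d)$ real numbers. We show that no algorithm storing $O(d)$ numbers of ordinary length can do the same. For every $k$ up to a small multiple of $d$ and every condition number $\kappa\ge d^{10}$, a randomized algorithm with $S$ bits of memory needs $\Omega(\min\{d,\;k+k^2d\log\kappa/S\})$ queries, even to halve the initial error. Hence $\Theta(kd\log\kappa)$ bits are necessary and sufficient for the optimal number of queries. At the top of the range, this is the cost of storing the Hessian. For every fixed $\delta\in(0,1)$, restricting the memory to $d^{2-\delta}$ bits can raise the number of queries by a factor $\Omega(d^{\delta/2})$. To our knowledge, this is the first tradeoff between superlinear memory and exact gradient queries for convex quadratics, or equivalently for solving linear systems with matrix-vector products.
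\end{abstract}

\section{Introduction}

How much memory does it take to solve a least squares problem quickly? Following Raz's theorem on learning parities \cite{Raz16}, Sharan, Sidford and Valiant \cite{SSV19} gave the first answer beyond linear memory. They showed that a learner with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ random examples to reach a small error $\epsilon$, although $d$ examples suffice when memory is unrestricted. This has since been improved to the optimal $\Omega(d\log(1/\epsilon))$ \cite{OpenAI26}. The broader aim set out in \cite{SSV19} was to understand how memory affects the query complexity of continuous optimization. Polynomial tradeoffs of that kind are now known for nonsmooth convex minimization and for feasibility problems \cite{MSSV22,BZJ23,CP23,Bla24,MNS26,YB26}.

These results leave out the most basic problem in the area, which is to minimize a convex quadratic given its exact gradient. The streaming bounds rely on the fact that a forgotten example never returns. The nonsmooth bounds rely on an oracle that withholds information unless a query satisfies many hidden constraints. The gradient of a quadratic has neither feature. It is a fixed affine map, so any answer can be requested again, and any query can be split into pieces or hidden behind a random mask.

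There is also reason to doubt that a tradeoff exists. The conjugate gradient method \cite{HS52} stores three vectors, and in exact arithmetic it finds the best point in the span of all past gradients. Over a finite field, Wiedemann's algorithm \cite{Wie86} solves linear systems with a comparable number of matrix-vector products and linear memory. Conjugate gradients is known to slow down under rounding \cite{Pai80,Gre89,MMS18}, but that could be a defect of one particular recurrence.

We show that every algorithm suffers such a slowdown. Let $\cQ(d,k,\kappa)$ be the class of functions
\[
f(x)=\tfrac12x^\top Hx-b^\top x,\qquad \kappa^{-1}I\preceq H\preceq I,\qquad \norm b=1,\qquad \dim\spn\{b,Hb,H^2b,\dots\}\le k .
\]
Up to an additive constant, each such $f$ is the squared loss of a noiseless regression problem with $d$ examples. The last condition says that the regression vector $H^{-1}b$ is a combination of at most $k$ principal directions of the data. It is exactly the condition under which conjugate gradients terminates within $k$ steps. A query at $q\in\R^d$ returns $f(q)$ and $\nabla f(q)$ with no error. Writing $f^*=\min f$, we say that an output $\tilde x$ \emph{succeeds} if
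\[
f(\tilde x)-f^*\le\tfrac12\big(f(0)-f^*\big).
\]

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$, all $8\le k\le cd$ and all $\kappa\ge d^{10}$. A randomized algorithm with $S$ bits of memory that succeeds with probability at least $2/3$ on every $f\in\cQ(d,k,\kappa)$ must make at least
\[
c\cdot\min\Big\{d,\;k+\frac{k^2d\log\kappa}{S}\Big\}
\]
queries.
\end{thm}

On the other side, conjugate gradients with numbers of $O(k\log\kappa)$ bits makes $k+1$ queries and uses $O(kd\log\kappa)$ bits of memory (Proposition~\ref{prop:upper}). The theorem therefore has the following consequences.
\begin{itemize}
\item \emph{The memory needed for optimal query complexity is $\Theta(kd\log\kappa)$.} For a constant $K\ge2$ and $k<cd/K$, an algorithm with $Kk$ queries needs $(c/K)\,kd\log\kappa$ bits. When $k$ is proportional to $d$, this is $\Omega(d^2\log\kappa)$, the size of the Hessian written with $\Theta(\log\kappa)$ bits per entry.
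\item \emph{Subquadratic memory costs a polynomial factor.} With $S=d^{2-\delta}$ and $k=\lceil d^{1-\delta/2}\rceil$, the number of queries rises from $k+1$ to $\Omega(d)$.
\item \emph{Linear memory at least squares the number of queries.} With $S=O(d\log\kappa)$ and $k\le\sqrt d$, an algorithm needs $\Omega(k^2)$ queries.
\end{itemize}

The proof uses the memory bound only to limit the number of possible query sequences. So it also determines, over the whole range, the tradeoff between the number of queries and their precision.

\begin{cor}\label{cor:precision}
Let $d,k,\kappa$ be as in Theorem~\ref{thm:main}, and let $p\ge1$ be an integer. Suppose that memory is unlimited and that queries must be integer vectors with entries in $[-2^p,2^p]$. Then the randomized query complexity of $\cQ(d,k,\kappa)$ is $\Theta(\min\{d,\;k+k^2\log\kappa/p\})$.
\end{cor}

\subsection{Further Directions}

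Our lower bound stops at $\Omega(d)$ queries. It gives no tradeoff for the class $\cQ(d,d,\kappa)$ of all quadratics, where $\Omega(d)$ queries are needed even with unlimited memory. Our argument follows the span of the queries, and after $d$ queries that span can be the whole space. We expect the tradeoff to continue beyond this point.

\begin{conjecture}
For every $\delta>0$ there are $\delta',C>0$ such that an algorithm with $d^{2-\delta}$ bits of memory needs $\Omega(d^{1+\delta'})$ queries to succeed on $\cQ(d,d,d^C)$.
\end{conjecture}

A query at a coordinate vector reveals a row of $H$. The conjecture would thus give a polynomial gap for linear systems in the cell-probe model proposed in \cite{SSV19}, and it appears to need new techniques for branching programs.

For linear memory and small $k$, the right answer lies between $k^2$ and $k^{O(\log k)}$. The upper bound is part of Proposition~\ref{prop:upper} and does not depend on $\kappa$ or $d$. It would be interesting to close this gap. Finally, our hard Hessians have many distinct eigenvalues, of which only $k$ are involved in $b$. We do not know whether Theorem~\ref{thm:main} holds when $H$ has only $k$ distinct eigenvalues in total.

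\subsection{Related Work}

Memory lower bounds for learning from random examples began with \cite{SVW16,Raz16} and were extended to many discrete problems, for instance in \cite{GRT18}. Continuous problems are treated in \cite{SSV19,OpenAI26,PGVSV}. Dagan, Kur and Shamir \cite{DKS19} prove quadratic space bounds for linear prediction in the streaming model. In these models the algorithm does not choose what it observes.

Woodworth and Srebro \cite{WS19} asked for the oracle complexity of convex optimization under a memory constraint. Marsden, Sharan, Sidford and Valiant \cite{MSSV22} proved that superlinear memory is necessary for optimal query complexity, and stronger tradeoffs followed \cite{BZJ23,CP23,Bla24,MNS26,YB26}. We use the same model of computation. The hard instances in that line of work are nonsmooth or are given by a separation oracle.

Without a memory constraint, the query complexity of quadratics and linear systems is well understood \cite{NY83,Nes04,SER18,BHSW20,Sha26}. We borrow three ideas from this literature. The tridiagonal chain is the classical one \cite{Nes04}. The use of rotational invariance to replace adaptive queries by Gaussian starting vectors is in the spirit of Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN23}. The fact that adaptive queries to a Wishart matrix leave a Wishart Schur complement is due to Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW20}. We need a matrix whose null space has dimension $\Omega(d)$ and is still hard to find, and this requires a different ensemble and a new estimate.

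In numerical analysis, Paige \cite{Pai80} and Greenbaum \cite{Gre89} described the behavior of the Lanczos and conjugate gradient recurrences under rounding. Musco, Musco and Sidford \cite{MMS18} showed that Greenbaum's guarantee can be far weaker than the one for exact arithmetic, and asked whether fast convergence on favorable spectra can be expected in finite precision. Word lengths that grow with the number of Krylov steps are also a central cost in the solver of Peng and Vempala \cite{PV21}. These works analyze particular methods, whereas our bound applies to all of them. One step of our proof rests on the principle that matrices of low displacement rank have rapidly decaying singular values; see Beckermann and Townsend \cite{BT17}.

\section{Setup and Proof Overview}

\subsection*{Branching Programs for Optimization}

An algorithm with $S$ bits of memory and $T$ queries is a branching program with layers $0,\dots,T$ and at most $2^S$ vertices in each layer. Every vertex outside the last layer carries a query $q\in\R^d$. It also carries an arbitrary measurable map from the answer $(f(q),\nabla f(q))$ to the next layer. Every vertex of the last layer carries an output. A randomized algorithm is a distribution over such programs, so its random bits are not charged to its memory. We bound the success probability under a fixed distribution of inputs, and may therefore assume that the algorithm is deterministic.

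We in fact allow more general algorithms. A deterministic algorithm has \emph{description length} $L$ if its sequence of queries $(q_1,\dots,q_T)$ always belongs to a fixed set of at most $2^L$ sequences. Such an algorithm may remember every answer exactly, and its output may be any measurable function of the answers. A branching program as above has description length $TS$.

\subsection*{Setup}

Put $\lambda=4k^2/\kappa$, $n=d-k$ and $r=\lfloor d/20\rfloor$. Let $J$ be the symmetric $k\times k$ matrix defined by
\[
y^\top Jy=\frac14\sum_{j=1}^k(y_j-y_{j+1})^2,\qquad y_{k+1}=0 .
\]
It is tridiagonal with off-diagonal entries $-1/4$, and $J\preceq I$. Each $y_j$ is a sum of at most $k$ of the differences, so the Cauchy--Schwarz inequality gives $J\succeq I/(4k^2)$. The hard function is drawn as follows.
\begin{enumerate}
\item Choose a uniformly random orthonormal sequence $u_1,\dots,u_k\in\R^d$, which we call the \emph{chain}. We write $U$ both for the matrix with these columns and for their span.
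\item Choose a uniformly random $r$-dimensional subspace $N\subset U^\perp$. Let $B$ be the symmetric operator that vanishes on $U+N$ and equals $G^\top G/(18d)$ on $(U+N)^\perp$. Here $G$ is an independent \emph{square} standard Gaussian matrix of size $n-r$.
\item Set $b=u_1$ and $H=\lambda UJU^\top+B+\kappa^{-1}P_{U^\perp}$, where $P_{U^\perp}$ is the orthogonal projection onto $U^\perp$.
\end{enumerate}
With probability $1-e^{-\Omega(d)}$ we have $\norm B\le1/2$, and then $f\in\cQ(d,k,\kappa)$. It is convenient to shift the Hessian and work with
\begin{equation}\label{eq:A}
A=H-\kappa^{-1}I=\lambda UJ_0U^\top+B,\qquad J_0=J-\frac{I}{4k^2},\qquad 0\preceq J_0\preceq I .
\end{equation}
The answer to a query $q$ is determined by $q$, $b$ and $Aq$.

\subsection*{Proof Overview}

To succeed, an algorithm must travel a constant fraction of the way along the chain. A query at $u_j$ reveals $u_{j+1}$, scaled by the tiny factor $\lambda$. An error in the query is multiplied by $B$ instead, which has norm of order one. So each step loses about $\log(1/\lambda)$ digits, and the early vectors of the chain must be queried to $\Omega(k\log\kappa)$ digits. Describing $\Omega(k)$ random vectors in $\R^d$ to that precision takes $\Omega(k^2d\log\kappa)$ bits, while $T$ queries carry only $TS$ bits. Three difficulties stand between this picture and a proof.

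First, an algorithm can spread a vector over many queries, none of which is close to it. We therefore work with the span $V$ of all the queries and the output. We measure its total precision by
\begin{equation}\label{eq:Delta}
\Delta(V)=-\frac12\log\det\big(U^\top P_{V^\perp}U\big)=\sum_{j=1}^k\log\frac1{\dist(u_j,\,V+\spn\{u_1,\dots,u_{j-1}\})}.
\end{equation}
A union bound shows that $\Delta(V)=O(L/d+k)$.

Second, the algorithm could clean up its errors between steps. The chain lies almost in the null space of $A$, so it would be enough to filter out the range of $B$. We rule this out by showing that no algorithm gets close to the null space $N$ of $B$, although $N$ has dimension $\Omega(d)$.

\begin{lem}\label{lem:null}
Fix the chain. Suppose that a deterministic algorithm adaptively chooses at most $d/100$ vectors in $U^\perp$ and observes their exact images under $B$. With probability at least $1-1/(2d)$, every $z$ in the span of the chosen vectors satisfies $\norm{Bz}\ge c_0d^{-5}\norm z$, where $c_0>0$ is an absolute constant.
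\end{lem}

The large null space has a second use. Every $v\in V$ can be written as $v=\beta b+\omega+Av'$, where $v'\in V$ and $\omega$ lies in a random subspace. Only $\omega$ has a component in $N$, and because $N$ is large, that component controls the length of $\omega$. Together with Lemma~\ref{lem:null}, this shows that $\lambda v'$ is far closer to $U$ than $v$ is. We express this as a matrix recurrence for $V$.

Third, the algorithm need not follow the chain in order. For example, it can cheaply compute $(A+I)^{-1}b$ to very high precision, and the digits of this one vector involve the entire chain. We show that the recurrence leaves just two possibilities. Either the $U$-component of each vector in $V$ is close to a low-degree rational function of $J_0$ applied to $b$, with poles so distant that it behaves like a polynomial, or $\Delta(V)=\Omega(k^2\log\kappa)$. In the first case the algorithm fails. In the second it has description length $\Omega(k^2d\log\kappa)$.

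\section{Notation}

Logarithms are natural. We write $\norm\cdot$ for the Euclidean norm and the operator norm, and $P_V$ for the orthogonal projection onto $V$. The product of the $m$ largest singular values of $X$ is $\vol_m(X)$, and it satisfies $\vol_m(XY)\le\vol_m(X)\vol_m(Y)$. The product of the nonzero eigenvalues of a positive semidefinite matrix is denoted by $\pdet$.

Throughout, $d$ is sufficiently large and $\kappa\ge d^{10}$. In the lower bound, $k\ge8$, and both $k$ and $T+1$ are at most $c_1d$ for a sufficiently small absolute constant $c_1\le1/100$. We fix
\[
m=\lfloor k/8\rfloor,\qquad \theta=\kappa^{-1/4},\qquad \eta=1/400,\qquad \tail(v)=\Big(\sum_{j=m+1}^k\ip{u_j}{v}^2\Big)^{1/2}.
\]
Note that $(1+\theta)^k\le1+\eta$.

We use two standard facts about an $a\times a'$ standard Gaussian matrix $X$ and $t>0$. Except with probability $2e^{-t^2/2}$, we have $\big|\norm{Xv}-\sqrt a\big|\le\sqrt{a'}+t$ for every unit vector $v$ \cite{DS01}. If $a=a'$, then $\Pr[\sigma_{\min}(X)\le t/\sqrt a]\le Ct$ for an absolute constant $C$ \cite{Ede88}.

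\section{Proof of Theorem~\ref{thm:main}}

We begin with what success requires of the output.

\begin{lem}\label{lem:success}
If $\tilde x$ succeeds, then $\tilde x\ne0$ and $\tail(\tilde x)\ge\norm{\tilde x}/46$.
\end{lem}
\begin{proof}
Let $v=\lambda\tilde x/4$, $y=U^\top v$, $z=P_{U^\perp}v$ and $\delta_j=y_j-y_{j+1}$. Since $y_1=\sum_j\delta_j$,
\[
f(\tilde x)=\frac2\lambda\Big(\sum_{j=1}^k(\delta_j-1)^2-k+\frac{\norm z^2}{k^2}+\frac4\lambda z^\top Bz\Big).
\]
Hence $f^*=-2k/\lambda$, and success implies $\sum_j(\delta_j-1)^2+\norm z^2/k^2\le k/2$. This gives $\norm z^2\le k^3/2$ and $\norm y\le k\norm\delta\le(1+2^{-1/2})k^{3/2}$, so $\norm v\le2k^{3/2}$.

For $j\le k/4+1$, the coordinate $y_j$ is a sum of $\ell\ge3k/4$ of the $\delta_i$. Therefore $y_j\ge\ell-\sqrt{\ell k/2}\ge k/8$. At least $k/8$ of these indices exceed $m$, so $\tail(v)\ge(k/8)^{3/2}\ge\norm v/46$.
\end{proof}

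\subsubsection*{The Span of the Queries}

Fix a $10^{-3}$-net of the unit sphere with at most $2^{11d}$ points. Let $q_{T+1}$ be a net point nearest to $\tilde x/\norm{\tilde x}$, or a fixed net point if $\tilde x=0$. We treat it as one more query and set
\[
V=\spn\{q_1,\dots,q_{T+1}\},\qquad W=P_{U^\perp}V .
\]
The next lemma is proved in Section~\ref{sec:count}.

\begin{lem}\label{lem:count}
If the algorithm has description length $L$, then $\Delta(V)\le5(L/d+11+k)$ with probability at least $1-e^{-d}$.
\end{lem}

When $\Delta(V)$ is finite, $V\cap U=\{0\}$. In that case $V$ is the graph of a linear map $E:W\to\R^k$, meaning that
\[
V=\{UEz+z:\ z\in W\}.
\]
The squared distance from $Uy$ to $V$ is $\min_z(\norm{y-Ez}^2+\norm z^2)=y^\top(I+EE^\top)^{-1}y$. Consequently
\begin{equation}\label{eq:DeltaE}
\Delta(V)=\tfrac12\log\det(I+EE^\top).
\end{equation}

\subsubsection*{The Recurrence}

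The following two lemmas hold for every deterministic algorithm, whatever its description length. They are proved in Sections~\ref{sec:recurrence} and~\ref{sec:progress}.

\begin{lem}\label{lem:recurrence}
With probability at least $1-1/(2d)-e^{-\Omega(d)}$ the following holds. If $V\cap U=\{0\}$, then there are a vector $\beta\in W$ and linear maps $R:W\to W$ and $F:W\to\R^k$ such that
\begin{equation}\label{eq:recurrence}
E=e_1\beta^\top+J_0ER+F,\qquad \norm R\le\theta,\qquad\norm F\le\eta .
\end{equation}
\end{lem}

\begin{lem}\label{lem:progress}
Suppose that $V\cap U=\{0\}$, that \eqref{eq:recurrence} holds, and that some unit vector $v\in V$ has $\tail(v)\ge1/50$. Then $\dim V\ge m+1$ and $\Delta(V)\ge k^2\log\kappa/2000$.
\end{lem}

We can now prove the lower bound in its general form.

\begin{thm}\label{thm:general}
There is an absolute constant $c_2>0$ with the following property. Consider a deterministic algorithm with description length $L$ and $T\le c_1d-1$ queries. Draw $f$ from the hard distribution conditioned on $\norm B\le1/2$. If $T<m$ or $L\le c_2k^2d\log\kappa$, then the algorithm succeeds with probability at most $1/d$.
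\end{thm}
\begin{proof}
The conclusions of Lemmas~\ref{lem:count} and~\ref{lem:recurrence} both hold except with probability $1/(2d)+e^{-\Omega(d)}$. After conditioning on $\norm B\le1/2$, the exceptional probability is at most $1/d$.

Suppose that both conclusions hold and that the algorithm succeeds. By Lemma~\ref{lem:success}, the unit vector $q_{T+1}\in V$ has tail at least $1/46-10^{-3}>1/50$. Lemma~\ref{lem:progress} then gives $T\ge m$ and
\[
\frac{k^2\log\kappa}{2000}\le\Delta(V)\le5\Big(\frac Ld+11+k\Big).
\]
For large $d$ and $c_2=1/20000$, this implies $L>c_2k^2d\log\kappa$, contrary to the hypothesis.
\end{proof}

Theorem~\ref{thm:main} follows by fixing the random bits and taking $L=TS$. Indeed, a successful algorithm has either $T>c_1d-1$, or both $T\ge k/16$ and $T>c_2k^2d\log\kappa/S$. The lower bound in Corollary~\ref{cor:precision} follows in the same way with $L=Td(p+2)$.

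\section{Bounding the Precision of the Queries}\label{sec:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
First let $V$ be a fixed subspace of dimension $t$, where $1\le t\le d/100$. Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of their orthogonal complement. So the square of the $j$th distance in \eqref{eq:Delta} has conditional law $\Beta(a_j,t/2)$, where $a_j=(d-j+1-t)/2\ge d/4$. For $s=\lfloor d/8\rfloor$, the moment of order $-s$ of this law is
\[
\prod_{i=1}^s\frac{a_j+t/2-i}{a_j-i}\le\Big(1+\frac{t}{2s}\Big)^s\le e^{t/2}.
\]
It follows that $\E\,e^{2s\Delta(V)}\le e^{kt/2}$.

The subspace produced by the algorithm belongs to a fixed family of at most $2^{L'}$ subspaces, where $L'=L+11d$. We have $2s\ge d/5$. By Markov's inequality and a union bound, some member of the family has $\Delta(V)>5(L'/d+k)$ with probability at most
\[
2^{L'}\,e^{kd/200}\,e^{-L'-kd}\le e^{-d}.\qedhere
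\]
\end{proof}

\section{Deriving the Recurrence}\label{sec:recurrence}

We first show that the new directions in the queries can be supplied by Gaussian vectors.

\begin{lem}\label{lem:lift}
After enlarging the probability space, there is a random subspace $\cG$ such that
\[
V\subset\spn\{b\}+\cG+AV .
\]
Moreover, with probability $1-e^{-\Omega(d)}$, every $\omega\in\cG$ satisfies $\norm\omega\le10\norm{P_N\omega}$ and $\norm{U^\top\omega}\le\eta\norm{P_N\omega}$.
\end{lem}
\begin{proof}
The hard distribution is invariant under rotations. We may therefore write $A=OA_0O^\top$, $b=Ob_0$, $U=OU_0$ and $N=ON_0$, where $O$ is a Haar orthogonal matrix independent of $(A_0,b_0,U_0,N_0)$. We condition on the latter.

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. We define vectors $g_t$ and subspaces $\cK_t$, starting from $\cK_0=\spn\{b\}$. At step $t$, choose a unit vector $w_t\perp\cK_{t-1}$ such that $q_t\in\cK_{t-1}+\spn\{w_t\}$, as a function of $q_t$ and $\cK_{t-1}$. Set
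\[
g_t=P_{\cK_{t-1}}\xi_t+\norm{P_{\cK_{t-1}^\perp}\xi_t}\,w_t,\qquad \cK_t=\cK_{t-1}+\spn\{g_t,Aq_t\}.
\]
With $\cG=\spn\{g_1,\dots,g_{T+1}\}$, we have $V\subset\cK_{T+1}=\spn\{b\}+\cG+AV$.

Now expose $O$ gradually, beginning with $Ob_0$. At step $t$, expose $\xi_t$ and $O^\top w_t$. This determines $O^\top q_t$, and we then expose $Aq_t=O(A_0O^\top q_t)$. Each exposure of $O$ or $O^\top$ is at a vector that is already determined. So before step $t$, the map $O^\top$ is known on $\cK_{t-1}$ and is conditionally a uniform isometry from $\cK_{t-1}^\perp$ to $(O^\top\cK_{t-1})^\perp$. In particular, $O^\top w_t$ is uniform on the unit sphere of the latter space, and $O^\top g_t$ is a standard Gaussian vector independent of the past.

Thus $X=O^\top[g_1,\dots,g_{T+1}]$ is a standard Gaussian matrix independent of $U_0$ and $N_0$. Recall that $r=\lfloor d/20\rfloor$ and that $k,T+1\le c_1d$. If $c_1$ is small enough, then with probability $1-e^{-\Omega(d)}$ every unit vector $v\in\R^{T+1}$ satisfies
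\[
\norm{Xv}\le2\sqrt d,\qquad\norm{P_{N_0}Xv}\ge\sqrt d/5,\qquad\norm{U_0^\top Xv}\le\eta\sqrt d/5 .
\]
These bounds give the two inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
Given the chain, the answer to $q_t$ is determined by $q_t$ and $BP_{U^\perp}q_t$. So Lemma~\ref{lem:null} applies to $W$. Assume that its conclusion and that of Lemma~\ref{lem:lift} hold, and that $V\cap U=\{0\}$.

For each $z\in W$, Lemma~\ref{lem:lift} gives a scalar $\beta(z)$, a vector $\omega\in\cG$ and a vector $z'\in W$ such that
\begin{equation}\label{eq:decomp}
UEz+z=\beta(z)\,b+\omega+A(UEz'+z').
\end{equation}
By choosing them on a basis of $W$, we make all three linear in $z$. We write $\beta(z)=\beta^\top z$ and project \eqref{eq:decomp} onto three subspaces, using \eqref{eq:A}.

The subspace $N$ is orthogonal to $U$ and to the range of $A$. Hence $P_N\omega=P_Nz$, which gives $\norm\omega\le10\norm z$ and $\norm{U^\top\omega}\le\eta\norm z$.

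Projecting onto $U^\perp$ gives $Bz'=z-P_{U^\perp}\omega$. By Lemma~\ref{lem:null}, $\norm{z'}\le11d^5\norm z/c_0$.

Projecting onto $U$ gives $Ez=e_1\beta^\top z+U^\top\omega+\lambda J_0Ez'$. This is \eqref{eq:recurrence} with $Fz=U^\top\omega$ and $Rz=\lambda z'$. Finally, $\norm R\le44k^2d^5/(c_0\kappa)\le\kappa^{-1/4}$, because $\kappa^{3/4}\ge d^{7.5}$.
\end{proof}

\section{Bounding the Progress along the Chain}\label{sec:progress}

This section proves Lemma~\ref{lem:progress}. The argument is deterministic.

\subsubsection*{Solving the Recurrence}

Since $\norm{J_0}\le1$ and $\norm R\le\theta$, iterating \eqref{eq:recurrence} gives
\begin{equation}\label{eq:E0}
\norm{E-E_0}\le2\eta,\qquad\text{where}\quad E_0=\sum_{i\ge0}J_0^ie_1\beta^\top R^i .
\end{equation}
Let $\chi(\zeta)=\det(I-\zeta J_0)=\sum_{l=0}^k\chi_l\zeta^l$. The eigenvalues of $J_0$ lie in $[0,1]$. Hence $\sum_l|\chi_l|\le2^k$, the matrix $\chi(R)$ is invertible, and $\norm{\chi(R)}\le(1+\theta)^k\le2$. Define $\gamma\in W$ by $\beta^\top=\gamma^\top\chi(R)$. Substituting and collecting powers of $R$, we get
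\begin{equation}\label{eq:factor}
E_0=\sum_{j=0}^{k-1}a_j\gamma^\top R^j,\qquad a_j=\sum_{l=0}^j\chi_lJ_0^{j-l}e_1 .
\end{equation}
The terms with $j\ge k$ vanish by the Cayley--Hamilton theorem.

Let $\rho_j$ be the distance from $\gamma^\top R^j$ to the span of $\gamma^\top,\dots,\gamma^\top R^{j-1}$. Equivalently, $\rho_j$ is the minimum of $\norm{\gamma^\top\psi(R)}$ over monic polynomials $\psi$ of degree $j$. We need two standard properties of the Arnoldi process, and include their proofs.

\begin{lem}\label{lem:arnoldi}
We have $\rho_{j+1}\le\theta\rho_j$ for all $j$. Moreover, $\rho_m$ is attained by a real monic polynomial whose complex roots all have modulus at most $\theta$.
\end{lem}
\begin{proof}
For the first claim, multiply a minimizer of degree $j$ by $\zeta$.

For the second, suppose that $\rho_m>0$ and let $\psi$ be a real minimizer. It is also a minimizer among complex monic polynomials, since taking real parts does not increase the norm. If $\zeta_0$ is a root, write $\psi(\zeta)=(\zeta-\zeta_0)\psi_1(\zeta)$ and $w=\psi_1(R^\top)\gamma\ne0$. Then $\zeta_0$ minimizes $\norm{R^\top w-\zeta w}$ over $\zeta\in\mathbb C$. So $\zeta_0=w^*R^\top w/w^*w$, which has modulus at most $\theta$.

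If $\rho_m=0$, take the monic polynomial of least degree with $\psi(R^\top)\gamma=0$. Its roots are eigenvalues of $R$. Multiplying it by a power of $\zeta$ brings its degree to $m$.
\end{proof}

\subsubsection*{A Small $\rho_m$ Prevents Progress}

\begin{lem}\label{lem:small}
If $\rho_m<\eta$, then $\tail(v)\le7\eta\norm v$ for every $v\in V$.
\end{lem}
\begin{proof}
Write $v=UEz+z$. By \eqref{eq:E0}, $E_0z=g(J_0)e_1$ for the scalar function $g(\zeta)=\beta^\top(I-\zeta R)^{-1}z$.

Let $\psi(\zeta)=\sum_j\psi_j\zeta^j$ be the polynomial of Lemma~\ref{lem:arnoldi}, with roots $\zeta_1,\dots,\zeta_m$. Let $\bar\psi(\zeta)=\zeta^m\psi(1/\zeta)=\prod_i(1-\zeta_i\zeta)$. Then
\[
\bar\psi(\zeta)I-\zeta^m\psi(R)=\sum_{j=0}^m\psi_j\zeta^{m-j}(I-\zeta^jR^j).
\]
The right side is $I-\zeta R$ times a polynomial in $\zeta$ and $R$ of degree at most $m-1$ in $\zeta$. Hence there is a scalar polynomial $g_0$ of degree at most $m-1$ such that
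\[
\bar\psi(\zeta)g(\zeta)=g_0(\zeta)+\zeta^m\beta^\top\psi(R)(I-\zeta R)^{-1}z .
\]
We have $\norm{\beta^\top\psi(R)}\le\rho_m\norm{\chi(R)}\le2\eta$. So for $\zeta\in[0,1]$ the last term is at most $3\eta\norm z$ in absolute value. On the same interval, $|\bar\psi(\zeta)-1|\le(1+\theta)^m-1\le\eta$. Applying these bounds at the eigenvalues of the symmetric matrix $J_0$, we obtain
\[
\norm{E_0z-g_0(J_0)e_1}\le3\eta\norm z+\eta\norm{E_0z}.
\]
Because $J_0$ is tridiagonal, $g_0(J_0)e_1$ is supported on the first $m$ coordinates. Together with \eqref{eq:E0}, this gives
\[
\tail(v)\le5\eta\norm z+\eta\big(\norm{Ez}+2\eta\norm z\big)\le7\eta\norm v.\qedhere
\]
\end{proof}

\subsubsection*{A Large $\rho_m$ Forces High Precision}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Since $7\eta<1/50$, Lemma~\ref{lem:small} shows that $\rho_m\ge\eta$. In particular, $\gamma^\top,\dots,\gamma^\top R^m$ are linearly independent, so $\dim V=\dim W\ge m+1$.

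Write \eqref{eq:factor} as $E_0=XY$, where $X$ has columns $a_0,\dots,a_{k-1}$ and $Y$ has rows $\gamma^\top,\dots,\gamma^\top R^{k-1}$. The first $m$ rows of $Y$ span a parallelepiped of volume $\rho_0\cdots\rho_{m-1}$. By Lemma~\ref{lem:arnoldi}, $\rho_j\ge\eta\theta^{-(m-j)}$ for $j\le m$. Therefore
\[
\vol_m(Y)\ge\eta^m\theta^{-m(m+1)/2}.
\]
The matrix $X$ is triangular with diagonal entries $(-1/4)^j$ for $0\le j<k$, so $|\det X|\ge2^{-k^2}$. Its columns have norm at most $2^k$, so $\norm X\le4^k$. It follows that
\[
\vol_m(X^{-1})\le\norm X^{k-m}/|\det X|\le8^{k^2},\qquad\text{and hence}\qquad\vol_m(E_0)\ge8^{-k^2}\vol_m(Y).
\]
By \eqref{eq:E0}, the singular values satisfy $\sigma_i(E_0)\le\sigma_i(E)+1\le\sqrt{2(1+\sigma_i(E)^2)}$. With \eqref{eq:DeltaE}, this gives $\vol_m(E_0)\le2^{m/2}e^{\Delta(V)}$. Combining these bounds,
\[
\Delta(V)\ge\frac{m(m+1)}8\log\kappa-O(k^2)\ge\frac{k^2\log\kappa}{1024}-O(k^2).
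\]
The last expression exceeds $k^2\log\kappa/2000$ for large $d$.
\end{proof}

\section{Hiding a Large Null Space}\label{sec:null}

It remains to prove Lemma~\ref{lem:null}. We identify $U^\perp$ with $\R^n$, where $n\ge0.99d$. Until the last step we omit the factor $1/(18d)$ from $B$. By orthonormalizing the queries, and replacing redundant ones, we may assume that the first $t$ queries form an orthonormal basis of a subspace $W_t$.

For a positive definite $n'\times n'$ matrix $\Lambda$, define a distribution $\mu_\Lambda$ on the $r$-dimensional subspaces of $\R^{n'}$ as follows. Represent a subspace by an $n'\times r$ matrix $Z$ with orthonormal columns. The density of $\mu_\Lambda$ with respect to the uniform distribution is proportional to
\[
\det(Z^\top\Lambda Z)^{-r/2}.
\]

\subsubsection*{The Posterior of the Null Space}

In the decomposition $\R^n=W_t\oplus W_t^\perp$, write
\begin{equation}\label{eq:schur}
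B=\begin{pmatrix}I&0\\M&I\end{pmatrix}\begin{pmatrix}B_1&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}I&M^\top\\0&I\end{pmatrix}.
\end{equation}
The first $t$ answers determine $B_1$ and $M$. Let $Z$ be an orthonormal basis of the null space of the Schur complement $\Sigma$. Then $N$ is spanned by the columns of $\binom{-M^\top Z}{Z}$. The Gram matrix of these columns is
\[
\Pi=Z^\top\Lambda Z,\qquad\text{where}\quad\Lambda=I+MM^\top .
\]

\begin{lem}\label{lem:posterior}
For $t\le d/100$, the block $B_1$ is almost surely invertible. Given the first $t$ answers, the span of $Z$ has law $\mu_\Lambda$.
\end{lem}
\begin{proof}
First consider the reference law $B=\Gamma^\top\Gamma$, where $\Gamma$ is an $(n-r)\times n$ standard Gaussian matrix. We recall the argument of \cite{BHSW20}. Rotate the first query to $e_1$ and write $\Gamma=[g,\Gamma']$. The answer is $(\norm g^2,\Gamma'^\top g)$, and the Schur complement is $\Gamma'^\top P_{g^\perp}\Gamma'$. The latter is independent of the answer and has the reference law with $n-1$ in place of $n$. A later query to $B$ is equivalent to a query to this Schur complement, and Schur complements compose. By induction, $B_1$ is almost surely invertible, and given $t$ answers, $\Sigma$ has the reference law in dimension $n-t$. In particular, the null space of $\Sigma$ is then uniform and independent of $\pdet\Sigma$.

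Under the reference law, $N$ is uniform, and the restriction of $B$ to $N^\perp$ is Wishart with $n$ degrees of freedom in dimension $n-r$. Its density is proportional to $\det^{(r-1)/2}e^{-\tr/2}$. Under our law there are $n-r$ degrees of freedom, and the density is proportional to $\det^{-1/2}e^{-\tr/2}$. So our law has density proportional to $(\pdet B)^{-r/2}$ with respect to the reference law.

The outer factors in \eqref{eq:schur} have determinant one. Therefore
\[
\det(B+\epsilon I)=\det\left(\begin{pmatrix}B_1&0\\0&\Sigma\end{pmatrix}+\epsilon\begin{pmatrix}I&-M^\top\\-M&\Lambda\end{pmatrix}\right).
\]
Comparing the coefficients of $\epsilon^r$ gives $\pdet B=\det B_1\cdot\pdet\Sigma\cdot\det\Pi$. The first factor is determined by the answers. Under the reference law, the second is conditionally independent of the span of $Z$. Bayes' rule now gives the claim.
\end{proof}

\subsubsection*{Two Estimates for the Posterior}

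The first estimate says that a single query is unlikely to lie close to the span of $Z$.

\begin{lem}\label{lem:overlap}
Suppose that $\Lambda-I$ is positive semidefinite of rank at most $t$, where $r+t<n'$. Let $q$ be a fixed unit vector and let $Z\sim\mu_\Lambda$. Then $\norm{Z^\top q}^2$ is stochastically dominated by $\Beta\big(\frac{r+t}2,\frac{n'-r-t}2\big)$.
\end{lem}
\begin{proof}
Split the span of $Z$ orthogonally as $Z_0\oplus\spn\{z\}$. Here $Z_0$ is its intersection with $q^\perp$, and $z$ is the unit vector along $ZZ^\top q$. Then $\norm{Z^\top q}=\ip zq$.

Under the uniform distribution, $\ip zq^2$ has law $\Beta(r/2,(n'-r)/2)$. By invariance under the rotations that fix $q$, the conditional law of $z$ given $Z_0$ is that of the direction of $\xi q+g$. Here $\xi\ge0$, the square $\xi^2$ is chi-squared with $r$ degrees of freedom, and $g$ is an independent standard Gaussian vector in $(Z_0+\spn\{q\})^\perp$.

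For fixed $Z_0$, the determinant $\det(Z^\top\Lambda Z)$ is proportional to
\[
\min_{w\in Z_0}(z+w)^\top\Lambda(z+w)=1+z^\top\Lambda'z .
\]
The form $\Lambda'$ on $Z_0^\perp$ is positive semidefinite. It vanishes wherever $\Lambda-I$ does, so its rank is at most $t$. Choose a subspace $Y\subset Z_0^\perp$ of dimension $t+1$ that contains $q$ and the range of $\Lambda'$.

Under the uniform distribution and given $Z_0$, the variable $\norm{P_Yz}^2$ has the Beta law in the statement and is independent of the direction of $P_Yz$. Once that direction is fixed, the weight $(1+z^\top\Lambda'z)^{-r/2}$ is nonincreasing in $\norm{P_Yz}^2$. So under $\mu_\Lambda$ this variable is dominated by the same Beta law. Finally, $\ip zq^2\le\norm{P_Yz}^2$.
\end{proof}

The second estimate is the main one. Fix $\tau>0$, let $\phi(x)=\tau x/(1+\tau x)$, and define
\begin{equation}\label{eq:D}
D=Z\,\phi(Z^\top\Lambda Z)\,Z^\top=X(X^\top X)^{-1}X^\top-X\big(X^\top(I+\tau\Lambda)X\big)^{-1}X^\top .
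\end{equation}
In the second expression, $X$ may be any basis of the span of $Z$. The matrix $D$ gives more weight to the directions of $N$ that the queries already approximate well. We show that, in expectation, no fixed direction receives much more than its share of this weight.

\begin{lem}\label{lem:ibp}
Let $\nu=n'-r\ge2r$. For every positive definite $\Lambda$ and $Z\sim\mu_\Lambda$,
\[
\E D\preceq\frac4\nu\,\E[\tr D]\cdot I .
\]
\end{lem}
\begin{proof}
Choose coordinates in which $\Lambda$ is diagonal. The law $\mu_\Lambda$ is invariant under sign changes of coordinates, so $\E D$ is diagonal. It suffices to bound $\E D_{ii}$ for a fixed $i$. Put $\ell=\Lambda_{ii}$, and let $\Lambda_-$ be $\Lambda$ with row and column $i$ deleted.

\medskip\noindent\emph{The conditional law of one row.}
Choose a basis $X$ of the subspace whose rows other than the $i$th form a matrix $X_-$ with
\[
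X_-^\top X_-=I,\qquad X_-^\top\Lambda_-X_-=\diag(\pi_1,\dots,\pi_r).
\]
Let $x^\top$ be the $i$th row of $X$. For a uniform subspace, such a basis is obtained from an $n'\times r$ standard Gaussian matrix $\Gamma$. We multiply $\Gamma$ on the right by $(\Gamma_-^\top\Gamma_-)^{-1/2}$, and then by an orthogonal matrix that depends only on $\Gamma_-(\Gamma_-^\top\Gamma_-)^{-1/2}$. The vector $x$ is then independent of $X_-$ and has the multivariate Student density proportional to $(1+\norm x^2)^{-n'/2}$.

We have $X^\top X=I+xx^\top$ and $X^\top\Lambda X=\diag(\pi)+\ell xx^\top$. Define
\[
y=\sum_\alpha x_\alpha^2,\qquad w=\sum_\alpha\frac{\ell x_\alpha^2}{\pi_\alpha},\qquad s=\sum_\alpha\frac{x_\alpha^2}{1+\tau\pi_\alpha},\qquad h=\frac{\tau\ell s}{1+y+\tau\ell s},\qquad\phi_\alpha=\phi(\pi_\alpha).
\]
Then $\det(Z^\top\Lambda Z)=\frac{1+w}{1+y}\prod_\alpha\pi_\alpha$. So under $\mu_\Lambda$, the conditional density of $x$ given $X_-$ is proportional to
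\begin{equation}\label{eq:density}
(1+y)^{-\nu/2}(1+w)^{-r/2}.
\end{equation}
All expectations below are conditional on $X_-$.

By \eqref{eq:D}, the Sherman--Morrison formula and the inequality $s\le y$,
\begin{equation}\label{eq:Dii}
D_{ii}=\frac y{1+y}-\frac s{1+s+\tau\ell s}\le\frac{y-s(1-h)}{1+y}\le\frac{\sum_\alpha\phi_\alpha x_\alpha^2+hy}{1+y}.
\end{equation}

\medskip\noindent\emph{Integration by parts.}
The density \eqref{eq:density} decays like $\norm x^{-n'}$ on $\R^r$, and $n'>r$. So we may integrate by parts against smooth vector fields of linear growth and bounded divergence. The field $x_\alpha e_\alpha$ gives
\begin{equation}\label{eq:ibp1}
\nu\,\E\frac{x_\alpha^2}{1+y}+r\,\E\frac{\ell x_\alpha^2/\pi_\alpha}{1+w}=1 .
\end{equation}
The field $hx$ has divergence $rh+\ip x{\nabla h}$, and $\ip x{\nabla h}=2h/(1+y+\tau\ell s)\le2h$. It gives
\begin{equation}\label{eq:ibp2}
\nu\,\E\frac{hy}{1+y}\le(r+2)\,\E h-r\,\E\frac{hw}{1+w}=2\,\E h+r\,\E\frac h{1+w}.
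\end{equation}
The cancellation of $r\,\E h$ in this line is the reason for taking $G$ square. Now $h\le\tau\ell s=\sum_\alpha\phi_\alpha\ell x_\alpha^2/\pi_\alpha$. We insert this in the last term of \eqref{eq:ibp2}, and combine the result with \eqref{eq:Dii} and \eqref{eq:ibp1}. This yields
\begin{equation}\label{eq:almost}
\nu\,\E D_{ii}\le\sum_\alpha\phi_\alpha+2\,\E h .
\end{equation}

\medskip\noindent\emph{Comparison with the trace.}
The eigenvalues of $Z^\top\Lambda Z$ are the generalized eigenvalues of the pair $(X^\top\Lambda X,X^\top X)$. Since $X^\top\Lambda X\succeq\diag(\pi)$ and $X^\top X\preceq(1+y)I$, they dominate the numbers $\pi_\alpha/(1+y)$ when both lists are sorted. The function $\phi$ is increasing and concave with $\phi(0)=0$, so $\tr D\ge\sum_\alpha\phi_\alpha/(1+y)$. Summing \eqref{eq:ibp1} over $\alpha$ gives $\E[y/(1+y)]\le r/\nu\le1/2$. Hence
\[
\sum_\alpha\phi_\alpha\le2\,\E\tr D .
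\]
Next, $\tr D$ is at least the largest eigenvalue of $\phi(Z^\top\Lambda Z)$. Testing with the vector $v_\alpha=x_\alpha/(1+\tau\pi_\alpha)$, we get
\[
\tr D\ge\frac{\tau\,v^\top X^\top\Lambda Xv}{v^\top X^\top(I+\tau\Lambda)Xv}\ge\frac{\tau\ell s^2}{s+(1+\tau\ell)s^2}\ge h .
\]
Substituting these two bounds into \eqref{eq:almost} gives $\nu\,\E D_{ii}\le4\,\E\tr D$. Averaging over $X_-$ completes the proof.
\end{proof}

\subsubsection*{Progress Towards the Null Space}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Take $\tau=d^{-2}$. Let $Q_t$ be the quadratic form $v\mapsto\dist(v,W_t)^2$ on $N$, and define the potential
\[
\Phi_t=\tau\tr(\tau I+Q_t)^{-1}.
\]
Then $\Phi_0\le r\tau$, and always $\Phi_t\le r$.

In the orthonormal basis $\binom{-M^\top Z}{Z}\Pi^{-1/2}$ of $N$, the form $Q_t$ has matrix $\Pi^{-1}$. Therefore $\Phi_t=\tr\phi(\Pi)=\tr D$. Let $q\in W_t^\perp$ be the next query and put $a=Z^\top q$. In the same basis,
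\[
Q_{t+1}=\Pi^{-1/2}(I-aa^\top)\Pi^{-1/2}.
\]
By the Sherman--Morrison formula,
\[
\Phi_{t+1}-\Phi_t=\frac{a^\top\phi(\Pi)(I-\phi(\Pi))\,a}{1-a^\top(I-\phi(\Pi))\,a}.
\]
When $\norm a^2\le1/2$, this is at most $2a^\top\phi(\Pi)a=2q^\top Dq$.

Condition on the first $t$ answers. They determine $q$ and $\Lambda$, and Lemma~\ref{lem:posterior} gives $Z\sim\mu_\Lambda$ in dimension $n'=n-t\ge0.98d$. Since $r+t\le0.06d$, Lemma~\ref{lem:overlap} shows that $\norm a^2\le1/2$ except with probability $e^{-\Omega(d)}$. Lemma~\ref{lem:ibp} applies with $\nu\ge0.93d$. Averaging over the answers, we obtain
\[
\E\Phi_{t+1}\le\Big(1+\frac9d\Big)\E\Phi_t+e^{-\Omega(d)}.
\]
After $t\le d/100$ queries, therefore, $\E\Phi_t\le2r\tau\le1/(10d)$.

By Markov's inequality, $\Phi_t<1/2$ with probability at least $1-1/(5d)$. On this event all eigenvalues of $Q_t$ exceed $\tau$, so the smallest angle between $N$ and $W_t$ has sine at least $1/d$. Equivalently, $\norm{P_{N^\perp}z}\ge\norm z/d$ for every $z\in W_t$.

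Finally, restore the factor $1/(18d)$. With probability at least $1-1/(4d)$ we have $\sigma_{\min}(G)=\Omega(d^{-3/2})$, and then the nonzero eigenvalues of $B$ are at least $c_0d^{-4}$. When both events hold, $\norm{Bz}\ge c_0d^{-5}\norm z$ for every $z\in W_t$.
\end{proof}

\section{Upper Bounds}

\begin{prop}\label{prop:upper}
Let $d,k,\kappa$ be as in Theorem~\ref{thm:main}. There are deterministic algorithms that succeed on $\cQ(d,k,\kappa)$ with each of the following resources:
\begin{enumerate}
\item[(a)] $k+1$ queries and $O(kd\log\kappa)$ bits of memory;
\item[(b)] $O(\min\{d,\;k+k^2\log\kappa/p\})$ queries, each an integer vector with entries in $[-2^p,2^p]$;
\item[(c)] $k^{O(\log k)}$ queries and $O(d\log\kappa)$ bits of memory, provided that $k\le\sqrt d$.
\end{enumerate}
\end{prop}
\begin{proof}
We use the identities $b=-\nabla f(0)$ and $Hq=\nabla f(q)-\nabla f(0)$. Since $f(0)-f^*\ge1/2$, an output with $f(\tilde x)-f^*\le1/4$ succeeds.

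(a) Conjugate gradients starts from $(x,g,h)=(0,b,b)$ and repeats the update
\[
\alpha=\frac{\norm g^2}{h^\top Hh},\qquad x^+=x+\alpha h,\qquad g^+=g-\alpha Hh,\qquad h^+=g^++\frac{\norm{g^+}^2}{\norm g^2}h .
\]
In exact arithmetic, $g=b-Hx$ becomes zero within $k$ steps. Until then, $\norm g\le\norm h\le\sqrt\kappa\norm g\le\kappa$ and $\norm x\le2\kappa$, by the usual orthogonality relations \cite{HS52}. At an exact iterate with $\norm g\ge1/\kappa$, both denominators are at least $\kappa^{-3}$. So the update is $\kappa^{O(1)}$-Lipschitz on a ball of radius $\kappa^{-O(1)}$ around that iterate.

Store $b,x,g,h$ with $Ck\log\kappa$ bits per coordinate, and stop once the computed $g$ has norm at most $2/\kappa$. Errors grow by a factor $\kappa^{O(1)}$ in each step. For a large constant $C$, the computed iterates therefore remain in these balls, and within $1/\kappa$ of the exact ones. The algorithm stops within $k$ steps with $\norm{b-Hx}\le4/\kappa$. Then $f(x)-f^*\le8/\kappa$.

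(b) Writing a query of part (a) in base $2^p$ expresses it as a linear combination of $O(1+k\log\kappa/p)$ admissible vectors. Its answer follows by linearity. Alternatively, the $d+1$ queries $0,e_1,\dots,e_d$ determine $f$.

(c) We use the recursion of Savitch \cite{Sav70}, in the block form of Barnes, Buss, Ruzzo and Schieber \cite{BBRS98}. Split the coordinates into $K=\lceil k\log k\rceil$ blocks of size $O(d/K)$. For blocks $I,I'$ and a vector $y$ supported on $I'$, compute
\[
(H^j)_{II'}\,y=\sum_{I''}(H^{\lceil j/2\rceil})_{II''}\,(H^{\lfloor j/2\rfloor})_{I''I'}\,y
\]
recursively, one term at a time. The case $j=1$ takes two queries. For $j\le2k$ the depth is $O(\log k)$, so there are $k^{O(\log k)}$ queries.

Each level stores $O(1)$ blocks with $P=Ck\log\kappa$ bits per coordinate. This is $O(d\log\kappa)$ bits in total. Every submatrix of a power of $H$ has norm at most one. So the final error is at most the sum of the rounding errors, which is $2^{-\Omega(P)}$.

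With this routine, compute and store the moments $b^\top H^jb$ for $j<2k$ to accuracy $2^{-\Omega(P)}$. They occupy $O(k^2\log\kappa)=O(d\log\kappa)$ bits. The value of $f$ at $\sum_{j<k}\gamma_jH^jb$ is a quadratic in $(\gamma_j)$ whose coefficients are given by these moments. The minimizer of $f$ has this form with $|\gamma_j|\le(2\kappa)^k$. To see this, take the polynomial $(1-\prod_i(1-\zeta/\lambda_i))/\zeta$, where the $\lambda_i$ are the at most $k$ distinct eigenvalues involved in $b$.

Minimize the approximate quadratic over this box, and store the coefficients with $P$ bits each. For large $C$, they define a point whose value is within $1/8$ of $f^*$, and whose norm is therefore at most $2\kappa$. Compute this point one block at a time, keeping $O(\log\kappa)$ bits of each coordinate.
\end{proof}

Part (b) completes the proof of Corollary~\ref{cor:precision}.

\end{document}
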